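# Stackelberg solutions of differential games with many levels of leadership

Claude

*Autonomous unpublished manuscript*

The paper treats open-loop Stackelberg solutions of games in which identical players act through the sum of their controls, share a state cost, and move in many small groups, one after another. For convex linear-quadratic data, and for uniformly analytic data on a short horizon, the solutions are shown to converge as the groups become small. The limit is unstable: an exponentially small smooth perturbation can bring the state cost close to its infimum. For uniformly analytic dynamics and a generic smooth, purely terminal state cost, the infimum is approached along a subsequence.

## 1. Introduction

Let $N$ players choose controls $u_i\in E=L_2(0,T;R^m)$ in the system

$$\dot x=f(x,t)+B(t)(u_1+\dots+u_N),\qquad x(0)=x_0\in R^n, \tag{1}$$

and let player $i$ minimize

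$$J_i=\int_0^T L(x,t)\,dt+K(x(T))+\frac N2\|u_i\|^2 . \tag{2}$$

Games of this kind describe the voluntary provision of a public good [8]. The first two terms of (2) depend only on $w=u_1+\dots+u_N$. We call their sum the *state cost* and denote it by $\Phi(w)$. The factor $N$ makes the Nash condition $w+\nabla\Phi(w)=0$ independent of $N$.

The players are divided into $l$ groups of sizes $N_1,\dots,N_l$. Group $l$ announces its controls first, then group $l-1$, and so on. Put

$$a_j=N_j/N,\qquad \theta_0=0,\quad \theta_j=a_1+\dots+a_j,\qquad \delta=\max_j a_j .$$

The case $l=1$ is the Nash game, and $l=2$ is the game of Nash leaders and Nash followers [18, 19]. For a *chain* of single players, $l=N$ and $\delta=1/N$.

Let $V_j(y)$ be the state cost which results when the controls announced by the groups above $j$ have sum $y$. Thus $V_0=\Phi$. The members of group $j$ play a game with the potential [14]

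$$V_{j-1}\Big(y+\sum u_i\Big)+\frac N2\sum\|u_i\|^2 ,$$

so every minimum point of this expression is a Nash point for them. We let them choose such a point and, as is customary, resolve ties in favour of the leaders. All members then use the same control, and

$$W_j(y)=\min_{z\in E}\Big\{V_{j-1}(z)+\frac{\|z-y\|^2}{2a_j}\Big\}, \tag{3}$$

$$V_j(y)=\min\{V_{j-1}(z):\ z\text{ is a minimizer in (3)}\}. \tag{4}$$

Let $P_j(y)$ be any point realizing (4). A *Stackelberg solution* is given by $y_l=0$, $y_{j-1}=P_j(y_j)$, each member of group $j$ using $(y_{j-1}-y_j)/N_j$. Its total control is $w=y_0$, and $\Phi(w)=V_l(0)$.

Tołwiński [19] proves convergence of his algorithm for Nash solutions with three derivatives of the data, and for two-level Stackelberg solutions with four. He also points out how quickly the system of necessary conditions grows with the number of players. This suggests replacing a game with many levels by its limit, and raises a question. If one more level costs one more derivative, are infinitely many derivatives enough for the passage to the limit $\delta\to0$?

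We show that the formal limit is valid for suitable analytic data, but not for $C^\infty$ data. Let

$$v^*=\min_w\{\Phi(w)+\tfrac14\|w\|^2\}. \tag{5}$$

- For Lipschitz dynamics and continuous costs bounded below, $\limsup\Phi(w)\le v^*$ (Theorem 1).
- For convex linear-quadratic games, and for uniformly analytic games with a short horizon, $w$ converges and $\Phi(w)\to v^*$ (Theorem 2).
- For both classes and every horizon, a smooth perturbation of $\Phi$ of size $O(e^{-\gamma/\delta})$ forces the state cost below any prescribed number $c>\inf\Phi$. The constant $\gamma>0$ depends on the game and on $c$, and the perturbation vanishes wherever $\Phi>c$ (Theorem 3).
- For uniformly analytic dynamics, $L=0$ and a generic smooth $K$, the state costs of the chains have lower limit $\inf\Phi$ (Theorem 4).

Linear-quadratic differential games with a fixed number of levels have been studied by Pan and Yong [16], Li and Yu [13], and Kang and Shi [12]. Limits of long hierarchies are known for static oligopolies and contests, where they are competitive equilibria [2, 3, 10, 17].

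The closest work is that of Hinnosaar. In [10] he solves sequential contests by a recursion for inverse response functions, which brings in one derivative per level. We use the same device in Lemma 2. In [11] he shows, for two levels, that a small perturbation of linear demand with sizable derivatives can change the leader's action considerably. In Theorem 3 the perturbation may be small with all its derivatives, it may vanish near the unperturbed solution, and it changes the aggregate outcome.

Some of the mechanisms have counterparts elsewhere. Sequential moves can increase free riding [20], whereas a payoff with a built-in threshold can induce successive contributions [1]. In time-inconsistent planning, local solutions have been obtained from the Cauchy–Kovalevskaya theorem [7], and discontinuous decision rules are known to arise [4]. I have not found Theorems 1–4 in the literature, even for static games.

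## 2. Backward induction with many levels

### (A) Existence and dependence on the data

Throughout the paper we assume:

**(H1)** The functions $f,B,L,K$ are continuous, $f$ is Lipschitz in $x$ uniformly in $t$, and $L,K$ are bounded below.

Weak convergence of $w$ then implies uniform convergence of $x$. Hence $\Phi$ belongs to the class $\mathcal F$ of functionals on $E$ which are bounded below and weakly sequentially continuous. The recursion (3)–(4) will be considered for any $\Phi\in\mathcal F$. Taking $z=y$ in (3), one sees that

$$\inf\Phi\le V_j\le W_j\le V_{j-1}\le\Phi . \tag{6}$$

The functions $V_j$ may be discontinuous. Existence theorems such as that of [9] assume compact sets of actions, so we argue directly.

**LEMMA 1.** For $\Phi\in\mathcal F$ the minima in (3) and (4) are attained. If $\Phi_k\in\mathcal F$, $\Phi_k\to\Phi$ uniformly and $y^k\to y$ weakly, then

$$W_j(\Phi_k;y^k)\to W_j(\Phi;y),\qquad \liminf_k V_j(\Phi_k;y^k)\ge V_j(\Phi;y). \tag{7}$$

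*Proof.* We use induction on $j$, adding the following assertion.

($*$) Arbitrarily close to $y$ in norm there is a point $y'$ such that $\limsup V_j(\Phi_k;y^k)\le V_j(\Phi;y)$ whenever $\Phi_k\to\Phi$ uniformly and $y^k\to y'$ weakly.

The assertions on $V_0$ are clear. Assume those on $V_{j-1}$. This function is bounded below and weakly sequentially lower semicontinuous. The minimizers in (3) therefore form a nonempty, weakly sequentially compact set, and the minimum (4) is attained.

Let $z=P_j(y)$, and let $z'$ be a point near $z$ given by ($*$) for $V_{j-1}$. Use the trial points $y^k+z'-y$ in (3) and then let $z'\to z$. This gives

$$\limsup W_j(\Phi_k;y^k)\le W_j(\Phi;y).$$

The points $z^k=P_j(\Phi_k;y^k)$ are therefore bounded. Along a subsequence on which they converge weakly to some $\zeta$, each of the two terms in (3) has lower limit at least equal to its value at $\zeta$. It follows that $\zeta$ is a minimizer for $(\Phi,y)$ and that both terms converge. Thus every limit point of $V_j(\Phi_k;y^k)$ has the form $V_{j-1}(\Phi;\zeta)$ with $\zeta$ a minimizer, and (7) holds.

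To prove ($*$), put $y'=y+s(z-y)$ with $0<s<1$, and let $\zeta$ be any minimizer for $(\Phi,y')$. Adding the inequalities which express the optimality of $z$ and of $\zeta$, we get $\langle\zeta-z,y'-y\rangle\ge0$. Since $z-y'$ is a positive multiple of $y'-y$, this gives $\|\zeta-y'\|\ge\|z-y'\|$. The optimality of $\zeta$ now implies $V_{j-1}(\zeta)\le V_{j-1}(z)=V_j(y)$. The description of limit points, applied at $y'$, yields ($*$). ∎

### (B) Smooth solutions

We shall consider two classes of games.

**(H2)** (Uniformly analytic data.) For some $\sigma>0$ the derivatives $f_x,L_x,K_x$ extend to bounded continuous functions on $\{|\operatorname{Im}x|<\sigma\}\times[0,T]$ which are holomorphic in $x$.

**(H3)** (Convex linear-quadratic data.) $f=A(t)x$, and $L$, $K$ are nonnegative quadratic forms in $x$.

Under (H2) there are $M,R>0$ such that

$$\|D^k\nabla\Phi(w)\|\le M\,k!\,R^{-k},\qquad w\in E,\ k\ge0. \tag{8}$$

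Indeed, by Gronwall's inequality a complex increment $h$ of $w$ changes $x$ by at most $C\sqrt T\|h\|$, so $x$ stays in the strip for $\|h\|<eR:=\sigma/(C\sqrt T)$. On this ball $\nabla\Phi$ is holomorphic and bounded, being the product of the transpose of $B$ and the co-state. Cauchy's inequality gives (8). The same argument shows that $M$ and $1/R$ can be taken of order $\sqrt T$ as the horizon $T$ is shortened.

Denote the Moreau envelope [15] of a functional $F$ by

$$e_\tau F(y)=\inf_z\{F(z)+\|z-y\|^2/(2\tau)\},\qquad e_0F=F .$$

One has $e_se_t=e_{s+t}$, and $e_\tau$ does not increase uniform distances. Put $v(\theta,y)=e_{2\theta}\Phi(y)$, so that $v^*=v(1,0)$.

**LEMMA 2.** There is an absolute constant $\kappa>0$ with the following property. Put $\theta^*=\min(1,\kappa R/M)$ under (H2), and $\theta^*=1$ under (H3). If $\theta_j\le\theta^*$, then $V_j$ is of class $C^2$ with $\|D^2V_j\|\le C$, and for $j\ge 1$ one has $I+a_jD^2V_{j-1}\ge\frac12I$. Moreover, on every bounded set

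$$|V_j-v(\theta_j,\cdot)|\le C\delta,\qquad \|\nabla V_j-\nabla v(\theta_j,\cdot)\|\le C\sqrt\delta . \tag{9}$$

The constants depend neither on $N$ nor on the division into groups.

*Proof.* Assume (H2). For a smooth map $F$ on $E$ write $F\ll\sum c_kr^k$ if $\sup\|D^kF\|\le k!\,c_k$ for all $k$. This relation is preserved by sums, products and differentiation.

By the Cauchy–Kovalevskaya theorem the problem

$$\mu_\theta=\frac1{(1-r)(1-\mu_r)},\qquad \mu(0,r)=0$$

has an analytic solution near the origin, and its Taylor coefficients are nonnegative. Choose $\kappa\le1/24$ so that $(\kappa,0)$ is inside the domain of convergence, $\mu_r(\kappa,0)\le\frac12$ and $\mu_{rr}(\kappa,0)\le1$. Put $\nu(\theta,r)=R\mu(M\theta/R,r/R)$. Then

$$\nu_\theta=\frac{M}{(1-r/R)(1-\nu_r)} .$$

Define maps of $E$ by $H_0=\mathrm{id}$ and

$$G_j(w)=(DH_j(w)^*)^{-1}\nabla\Phi(w),\qquad H_j=H_{j-1}+a_jG_{j-1}. \tag{10}$$

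Suppose that $H_{j-1}-\mathrm{id}\ll\nu(\theta_{j-1},\cdot)$. Then (8) and the Neumann series give $G_{j-1}\ll\nu_\theta(\theta_{j-1},\cdot)$. The coefficients of $\nu_\theta(\theta,\cdot)$ do not decrease with $\theta$, so $H_j-\mathrm{id}\ll\nu(\theta_j,\cdot)$. By induction, for $\theta_j\le\theta^*$,

$$\|DH_j-I\|\le\tfrac12,\qquad \|G_j\|\le2M,\qquad \|DG_j\|\le6M/R .$$

Thus $H_j$ is a diffeomorphism of $E$. The function $\Phi\circ H_j^{-1}$ has gradient $G_j\circ H_j^{-1}$ and second derivative of norm at most $12M/R$.

We claim that $V_j=\Phi\circ H_j^{-1}$. Suppose this holds for $j-1$. Since $12a_jM/R\le\frac12$, we have $I+a_jD^2V_{j-1}\ge\frac12I$, and the unique minimizer in (3) is determined by

$$z+a_j\nabla V_{j-1}(z)=y. \tag{11}$$

For $z=H_{j-1}(w)$ this reads $y=H_j(w)$, which proves the claim.

By Taylor's formula, both $V_j$ and $e_{2a_j}V_{j-1}$ equal $V_{j-1}-a_j\|\nabla V_{j-1}\|^2+O(a_j^2)$, uniformly on $E$. Summing the errors, we obtain $|V_j-e_{2\theta_j}\Phi|\le C\sum a_i^2\le C\delta$, with $C$ depending only on $M$ and $R$.

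Now assume (H3). Then $\Phi(w)=\frac12\|Sw+b\|^2$, where $S$ is a bounded operator into a Hilbert space. For $\xi\ge0$ put $h_0(\xi)=1$ and $h_j=h_{j-1}+a_j\xi/h_{j-1}$. Induction with (11) gives the first of the formulas

$$V_j(y)=\tfrac12\|h_j(SS^*)^{-1}(Sy+b)\|^2,\qquad v(\theta,y)=\tfrac12\|(I+2\theta SS^*)^{-1/2}(Sy+b)\|^2, \tag{12}$$

and direct minimization gives the second. Squaring the recursion, we get $0\le h_j^2-1-2\theta_j\xi\le\delta\xi^2$. This proves the assertions on second derivatives and the first inequality in (9).

In both cases $I+2\theta D^2\Phi\ge\frac12I$ for $\theta\le\theta^*$. Hence the equation $z+2\theta\nabla\Phi(z)=y$ has a unique solution $z$, and

$$v(\theta,y)=\Phi(z)+\theta\|\nabla\Phi(z)\|^2,\qquad \nabla v(\theta,y)=\nabla\Phi(z). \tag{13}$$

It follows that $\nabla v$ is uniformly Lipschitz in $y$, and that $v$ and $\nabla v$ are Lipschitz in $\theta$ on bounded sets. The second inequality in (9) follows from the first by Taylor's formula for $V_j-v(\theta_j,\cdot)$ with an increment of length $\sqrt\delta$. ∎

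In particular, for $\theta_i,\theta_j\le\theta^*$ one has on bounded sets

$$|V_i-V_j|+\|\nabla V_i-\nabla V_j\|\le C\big(|\theta_i-\theta_j|+\sqrt\delta\big). \tag{14}$$

## 3. Limits of Stackelberg solutions

Two examples show what is to be proved.

**Example 1.** Let $n=m=T=1$ and

$$\dot x=u_1+\dots+u_N,\qquad x(0)=1,\qquad L=0,\qquad K(x)=x^2/2 .$$

Here $x(1)=1/h_l(1)\ge1/2$. The Nash solution has $x(1)=1/2$, and $x(1)\to1/\sqrt3$ as $\delta\to0$. A long hierarchy therefore achieves less than simultaneous play.

**Example 2.** Fix $0<\beta<1/2$ and a smooth function $0\le\varphi\le1$ which is positive exactly on $(-\beta,\beta)$. In Example 1 replace $K$ by

$$\tilde K(x)=x^2/2-\varepsilon\varphi(x),\qquad 0<\varepsilon\le1/2 .$$

For small $\varepsilon$ this function is strictly convex. It coincides with $K$ near the end point found in Example 1. The old solution therefore still satisfies the conditions obtained by differentiating level after level, and a method based on these conditions alone would accept it. Nevertheless, Theorem 3 shows that the Stackelberg solution has $|x(1)|\le\beta$ as soon as $1/\delta\ge C\ln(1/\varepsilon)$, where $C$ depends only on $\beta$ and $\varphi$.

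We begin with an inequality which needs no smoothness or convexity.

**THEOREM 1.** Let $\Phi\in\mathcal F$. Every Stackelberg solution satisfies

$$\Phi(w)\le\min_z\Big\{\Phi(z)+\frac{\|z\|^2}{2\tau_\delta}\Big\},\qquad \tau_\delta=2-\delta\Big(1+\ln\frac1\delta\Big).$$

In particular, $\limsup_{\delta\to0}\Phi(w)\le v^*$.

*Proof.* Let $\tau\ge a_j$. Let $z$ realize $e_\tau V_{j-1}(y)$, and put $p=(y-z)/\tau$. Then for all $\zeta$

$$V_{j-1}(\zeta)-V_{j-1}(z)\ge\langle p,\zeta-z\rangle-\frac{\|\zeta-z\|^2}{2\tau}.$$

This remains true with $a_j$ in place of $\tau$. So $z$ is a minimizer in (3) at the point $z+a_jp$, and $V_j(z+a_jp)\le V_{j-1}(z)$. The distance from that point to $y$ is $(\tau-a_j)\|p\|$. Consequently

$$e_tV_j\le e_\tau V_{j-1}\qquad\text{for } t=(\tau-a_j)^2/\tau. \tag{15}$$

Put $t_l=0$, and define $t_{j-1}\ge a_j$ by $(t_{j-1}-a_j)^2/t_{j-1}=t_j$. By (15), $V_l(0)\le e_{t_0}\Phi(0)$. Furthermore

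$$t_{j-1}=t_j+2a_j-a_j^2/t_{j-1}\ge t_j+a_j,$$

so that $t_{j-1}\ge s_j:=a_j+\dots+a_l$. Hence

$$2-t_0=\sum_j\frac{a_j^2}{t_{j-1}}\le\sum_ja_j\min\Big(1,\frac\delta{s_j}\Big)\le\int_0^1\min\Big(1,\frac\delta s\Big)ds=2-\tau_\delta .$$

Thus $t_0\ge\tau_\delta$, which proves the theorem. ∎

The next theorem shows that the bound $v^*$ is attained in the limit.

**THEOREM 2.** Assume (H3), or assume (H2) with $M\le\kappa R$, which holds for all sufficiently short horizons. Let $Y(\theta)\in E$ solve

$$dY/d\theta=\nabla v(\theta,Y),\qquad Y(1)=0 . \tag{16}$$

Then the Stackelberg solution is unique, and

$$\Phi(w)=v^*+O(\delta),\qquad \|w-Y(0)\|=O(\sqrt\delta).$$

*Proof.* Here $\theta^*=1$, so uniqueness and the first estimate are contained in Lemma 2. By (11), $y_j-y_{j-1}=a_j\nabla V_{j-1}(y_{j-1})$. This gradient is bounded by $2M$ under (H2). Under (H3) it is bounded by $\|S\|\sqrt{2\Phi(0)}$, in view of (12) and $V_{j-1}(y_{j-1})=\Phi(w)\le\Phi(0)$. Hence $\|y_j-y_{j-1}\|\le Ca_j$, and (9) gives

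$$y_{j-1}=y_j-a_j\nabla v(\theta_j,y_j)+O(a_j\sqrt\delta).$$

This is a perturbed Euler scheme for (16), whose right-hand side is Lipschitz. The discrete Gronwall inequality completes the proof. ∎

By (13), one evaluation of the right-hand side of (16) requires one optimal control problem with the original $n$ state variables. The work needed to find the limit thus does not depend on the number of players.

The following observation motivates the next theorem, but is not used in its proof. The function $v$ solves $v_\theta+\|\nabla v\|^2=0$, whose characteristics have velocity $2\nabla v$. The smooth recursion (11) carries information with velocity $\nabla V_j$, which is half as large. It thus resembles a difference scheme violating the Courant–Friedrichs–Lewy condition [5], and such schemes can converge for analytic data in spite of being unstable [6].

We call $\hat w\in E$ a *crossing* of the level $c$ if

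$$\Phi(\hat w)=c,\qquad \Phi(t\hat w)>c\ \text{ for }0\le t<1,\qquad \langle\nabla\Phi(\hat w),\hat w\rangle<0 .$$

Under (H2) or (H3) the levels having a crossing are dense in $(\inf\Phi,\Phi(0))$. Indeed, if $\Phi(w)<\Phi(0)$, the analytic function $t\mapsto\Phi(tw)$ has finitely many critical values on $[0,1]$. For any other $c$ between $\Phi(w)$ and $\Phi(0)$, the first point of the segment at which $\Phi=c$ is a crossing.

**THEOREM 3.** Assume (H2) or (H3), with any horizon, and let $\hat w$ be a crossing of the level $c$. There are $r,\gamma,\delta_0>0$, depending only on the unperturbed data and on $\hat w$, with the following property. Let $\delta\le\delta_0$, and let $\tilde\Phi\in\mathcal F$ satisfy

$$\tilde\Phi=\Phi\ \text{ where }\Phi>c,\qquad \inf\Phi-1\le\tilde\Phi\le c\ \text{ where }\Phi\le c, \tag{17}$$

$$\Phi(z_0)-\tilde\Phi(z_0)\ge e^{-\gamma/\delta}\quad\text{for some } z_0 \text{ with } \|z_0-\hat w\|\le r. \tag{18}$$

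Mark by a tilde the objects belonging to the state cost $\tilde\Phi$. Then $\tilde W_l(0)\le c$. In particular, every Stackelberg solution of the perturbed game satisfies $\tilde\Phi(\tilde w)\le c$ and $\Phi(\tilde w)\le c$.

*Proof.*

*Step 1: an alternative.* For $\theta_j\le\theta^*$ and every $y$,

$$\tilde V_j(y)>c\quad\Longrightarrow\quad\tilde V_j(y)=V_j(y)\ \text{ and, if } j\ge1,\ \tilde W_j(y)=W_j(y). \tag{19}$$

For $j=0$ this follows from (17). Suppose it holds for $j-1$. Let $\tilde V_j(y)>c$ and $z=\tilde P_j(y)$. The set $\{\tilde V_{j-1}>c\}$ contains $z$ and is open by Lemma 1. On it $\tilde V_{j-1}=V_{j-1}$. Hence $z$ is a local minimizer of the unperturbed problem (3), which is strictly convex by Lemma 2. So $z=P_j(y)$, and (19) follows.

*Step 2: choice of constants.* Put $p=\nabla\Phi(\hat w)$ and $q=\|p\|>0$. There are $\rho\in(0,1)$, $\bar\theta\in(0,\theta^*/3]$ and $\eta_0,\delta_0>0$ such that, for $\delta\le\delta_0$, $\theta_j\le\bar\theta$ and $y$ in the ball $\Omega=\{\|y-\hat w\|\le\rho\}$,

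$$\|\nabla V_j(y)-p\|\le q/5,\qquad \|\nabla W_j(y)-p\|\le q/5, \tag{20}$$

$$V_j(ty)\ge\min\{V_j(y),\,c+\eta_0\},\qquad 0\le t\le1 . \tag{21}$$

The inequality for $W_j$ is required only for $j\ge1$.

To see this, choose $t_0<1$, then $\eta_0$, and then $\rho$, so that for $y\in\Omega$:

- $\langle\nabla\Phi(ty),y\rangle$ is below a negative constant for $t_0\le t\le1$;
- $\Phi(ty)\ge c+2\eta_0$ for $0\le t\le t_0$;
- $\|\nabla\Phi(y)-p\|\le q/10$.

Now apply (14) with $i=0$. For $W_j$, note that by (11) the map $P_j$ is $C^1$ and Lipschitz, that $\nabla W_j(y)=(y-P_j(y))/a_j=\nabla V_{j-1}(P_j(y))$, and that $\|P_j(y)-y\|^2\le2\delta(\Phi(y)-\inf\Phi)$.

Decrease $\bar\theta$ so that $3q\bar\theta\le\rho/2$ and $\eta:=q^2\bar\theta/16\le\eta_0$. Choose $r\le\rho/4$ so that $\Phi\ge c-\eta$ within distance $r$ of $\hat w$. Put $\gamma=\bar\theta/8$ and require $\delta_0\le\bar\theta/4$. The number $\delta_0$ will be decreased again below.

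*Step 3: growth of the perturbation.* We claim that for some $j$ with $\theta_j\le\bar\theta$ and some $y\in\Omega$

$$V_j(y)\ge c+\eta,\qquad \tilde V_j(y)\le c . \tag{22}$$

Suppose not. Starting from $z_0$, we construct points $z_j$ for all $\theta_j\le\bar\theta$. With the notation

$$\lambda_j=V_j(z_j),\qquad d_j=V_j(z_j)-\tilde V_j(z_j),\qquad \Lambda=2/(\delta q^2),$$

they will satisfy $\lambda_j<c+\eta$ and

$$\|z_j-z_0\|\le2q\theta_j+(4/q)(\lambda_j-\lambda_0), \tag{23}$$

$$d_je^{\Lambda\lambda_j}\ge(1+a_j/\delta)\,d_{j-1}e^{\Lambda\lambda_{j-1}}. \tag{24}$$

We have $d_0>0$ and $c-\eta\le\lambda_0\le c$. The right-hand side of (23) is therefore less than $3q\bar\theta$, and (23) keeps $z_j$ within distance $3\rho/4$ of $\hat w$.

Given $z_{j-1}$, write $a=a_j$ and solve

$$dy/ds=a\nabla W_j(y),\qquad y(0)=z_{j-1}+a\nabla V_{j-1}(z_{j-1}).$$

By (11), $P_j(y(0))=z_{j-1}$, so $V_j(y(0))=\lambda_{j-1}$. Also $\|y(0)-z_{j-1}\|\le2aq$. While $y(s)\in\Omega$, (20) gives

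$$\frac d{ds}V_j(y(s))\ge\frac{aq^2}2,\qquad \|dy/ds\|\le2aq . \tag{25}$$

Thus (23) holds with $y(s)$ and $V_j(y(s))$ in place of $z_j$ and $\lambda_j$. The curve therefore cannot leave $\Omega$ before $V_j(y(s))$ reaches $c+\eta$, and this happens at a finite time $s^*>0$. On $[0,s^*]$ put

$$U(s)=W_j(y(s))-\tilde W_j(y(s)),\qquad \Delta(s)=V_j(y(s))-\tilde V_j(y(s)).$$

The trial point $z_{j-1}$ in the perturbed problem (3) gives $U(0)\ge d_{j-1}$. Since (22) is supposed false, (19) gives $U(s^*)=\Delta(s^*)=0$.

The function $\tilde W_j-\|\cdot\|^2/(2a)$ is concave and continuous, so $U$ is Lipschitz. Let $s\in(0,s^*)$ be a point where $U$ is differentiable, and put

$$g=\frac{y(s)-P_j(y(s))}a,\qquad \zeta=\tilde P_j(y(s)),\qquad \tilde g=\frac{y(s)-\zeta}a .$$

The smooth function $\tilde V_{j-1}(\zeta)+\|\zeta-\cdot\|^2/(2a)$ touches $\tilde W_j$ from above at $y(s)$. Since $dy/ds=ag$, this gives $U'(s)=a\langle g-\tilde g,g\rangle$. At $y(s)$ we also have $V_j=W_j-\frac a2\|g\|^2$ and $\tilde V_j=\tilde W_j-\frac a2\|\tilde g\|^2$. Hence, for almost all $s$,

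$$\Delta=U-U'+\tfrac a2\|\tilde g-g\|^2\ge U-U' .$$

Multiplying by $e^{-s}$ and integrating, we find

$$d_{j-1}\le U(0)\le\int_0^{s^*}e^{-s}\Delta(s)\,ds . \tag{26}$$

Put $\alpha=a/\delta$. Since $\int_0^\infty(1+\alpha)e^{-(1+\alpha)s}ds=1$, it follows from (26) that

$$\Delta(s)\ge(1+\alpha)e^{-\alpha s}d_{j-1}$$

for some $s\in[0,s^*]$. Here $s<s^*$, because $\Delta(s^*)=0$. Take $z_j=y(s)$. By (25), $\Lambda(\lambda_j-\lambda_{j-1})\ge\alpha s$, which gives (24). The construction is complete.

For the last index with $\theta_j\le\bar\theta$ we have $\theta_j\ge3\bar\theta/4$. Now $1+\alpha\ge2^\alpha$ for $0\le\alpha\le1$, and $\Lambda(\lambda_j-\lambda_0)\le2\Lambda\eta=\bar\theta/(4\delta)$. So (24) and (18) give

$$d_j\ge d_0\,2^{3\bar\theta/(4\delta)}e^{-\bar\theta/(4\delta)}\ge d_0\,e^{\bar\theta/(4\delta)}\ge e^{\gamma/\delta}.$$

On the other hand $d_j\le c+\eta+1-\inf\Phi$, by (6) and (17). For small $\delta_0$ this is a contradiction, and (22) is proved.

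*Step 4: spreading.* Take $j$ and $y$ as in (22). By (21), $V_j\ge c+\eta$ on the segment joining $y$ to $0$. By (14) there is $\omega\in(0,\bar\theta]$, depending only on the unperturbed data and on $\hat w$, such that for small $\delta_0$

$$V_i\ge c+\eta/2\ \text{ on this segment whenever }\ \theta_j\le\theta_i\le\theta_j+\omega .$$

Let $i>j$ be such an index. Let $y',y''$ be points of the segment with $\tilde V_{i-1}(y')\le c$ and $\|y''-y'\|^2\le\eta a_i/2$. Then

$$\tilde V_i(y'')\le\tilde W_i(y'')\le c+\eta/4<V_i(y''),$$

and (19) forces $\tilde V_i(y'')\le c$. So at level $i$ the set $\{\tilde V_i\le c\}$ advances along the segment by $\sqrt{\eta a_i/2}$, until it contains $0$.

Since $\sqrt{a_i}\ge a_i/\sqrt\delta$, these lengths add up to at least $(\omega-\delta)\sqrt{\eta/(2\delta)}$. For small $\delta_0$ this exceeds $\|\hat w\|+1\ge\|y\|$. Hence $\tilde V_i(0)\le c$ for some $i$ with $\theta_i\le2\bar\theta<1$, that is, with $i<l$. By (6), $\tilde\Phi(\tilde w)\le\tilde W_l(0)\le c$. Finally, (17) gives $\Phi(\tilde w)\le c$. ∎

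A perturbation to which the theorem applies for all small $\delta$ is

$$\tilde\Phi=\Phi-\varepsilon\chi(\Phi),\qquad 0<\varepsilon\le1, \tag{27}$$

where $\chi:R\to[0,1]$ is smooth with bounded derivatives and is positive exactly on $(-\infty,c)$. One takes $z_0=t\hat w$ with $t$ slightly greater than $1$. The perturbed game is again a differential game once the running cost is adjoined as a state variable. For small $\varepsilon$ the two state costs even rank all trajectories in the same order.

By (5), $v^*>\inf\Phi$ unless $w=0$ minimizes $\Phi$. Apart from that case one can take $c<v^*$. Since $\chi$ can be chosen in any Gevrey class of order greater than one, no such class can replace analyticity in Theorem 2.

The exponential scale in (18) is sharp up to the value of $\gamma$. To see this, assume (H2) with $2M\le\kappa R$, let $c<v^*$, and consider chains. Fix $z_0$ with $\Phi(z_0)<c$. Convolving a step function with $N+2$ smooth bumps of width of order $1/N$, one gets a function $\chi_N:R\to[0,1]$ which vanishes on $[c,\infty)$, equals $1$ at $\Phi(z_0)$, and satisfies

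$$|\chi_N^{(k)}|\le(CN)^k\le e^NC^kk!,\qquad k\le N+2.$$

Composition of majorants gives $\|D^k\nabla(\chi_N\circ\Phi)\|\le e^NC_1^{k+1}k!$ for $k\le N+1$. For a large constant $\Gamma$, the functional $\tilde\Phi=\Phi-e^{-\Gamma N}\chi_N(\Phi)$ therefore satisfies (8) with $2M$ for $k\le N+1$. Only these orders are used in the proof of Lemma 2, since (10) loses one derivative per level. Hence $\tilde\Phi(\tilde w)\to v^*>c$, although (17) holds and the perturbation has depth $e^{-\Gamma/\delta}$ at $z_0$.

It remains to show that the behaviour found in Theorem 3 is typical. Let $\mathcal K$ be the Fréchet space of smooth functions on $R^n$ which are bounded together with each of their derivatives. For $K\in\mathcal K$ let $K_{\inf}$ be the infimum of $K$ over the states reachable at time $T$.

**THEOREM 4.** Let $L=0$, let $f$ satisfy (H2), and fix any $T$ and $x_0$.

(a) For every $\varepsilon>0$ there is a dense set of $K\in\mathcal K$ for which all Stackelberg solutions with sufficiently small $\delta$ satisfy $K(x(T))<K_{\inf}+\varepsilon$.

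(b) For all $K$ in a dense $G_\delta$ subset of $\mathcal K$, the trajectories $x_N$ of the Stackelberg solutions for chains of $N$ players satisfy

$$\liminf_{N\to\infty}K(x_N(T))=K_{\inf}.$$

*Proof.* We show that the functions $K$ for which $W_l(0)<K_{\inf}+\varepsilon$ for all small $\delta$ are dense. By (6) this proves (a).

The convolutions of an element of $\mathcal K$ with narrow Gaussian kernels converge to it in $\mathcal K$ and satisfy (H2). It is therefore enough to approximate a function $K\in\mathcal K$ satisfying (H2). If $\Phi(0)=K_{\inf}$, then $K$ itself has the required property, by (6). Otherwise choose a level $c<K_{\inf}+\varepsilon/2$ which has a crossing. Put $\tilde K=K-s\chi(K)$, with $\chi$ as in (27) and $0<s<\min(1,\varepsilon/2)$. Then $\tilde K\to K$ in $\mathcal K$ as $s\to0$, and $\tilde K_{\inf}\ge K_{\inf}-s$. For each fixed $s$, Theorem 3 gives

$$\tilde W_l(0)\le c<\tilde K_{\inf}+\varepsilon$$

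for all small $\delta$, as required.

Let $O_k$ be the set of $K\in\mathcal K$ such that $W_N(0)<K_{\inf}+1/k$ for some chain of length $N\ge k$. We have just shown that $O_k$ is dense. It is open, because $K_{\inf}$ and, by Lemma 1, $W_N(0)$ depend continuously on $K$ in the uniform norm. By Baire's theorem $\bigcap_kO_k$ is a dense $G_\delta$ set. On it (b) holds, since $K_{\inf}\le K(x_N(T))\le W_N(0)$. ∎

## 4. Conclusion

For convex linear-quadratic games of the form (1)–(2), and for uniformly analytic ones with a short horizon, a long hierarchy can be replaced by equation (16). The limit so obtained has the largest state cost that Theorem 1 allows. It is also exponentially sensitive to the data. A smooth change of order $e^{-\gamma N}$, made far from the computed trajectory, can lead a chain of $N$ players to bring the state cost close to its infimum. Differentiated necessary conditions do not detect this change, so a numerical method for many levels has to examine the minimizations (3) globally.

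The results concern identical players and the selection rule (3)–(4). They leave open whether the whole sequence in Theorem 4(b) converges, and what happens for nonlinear analytic games with a long horizon.
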